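# A Tight Bound for Strategy Improvement with Non-Improving Switches on Sink Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper determines how much the strategy improvement algorithm for parity games gains from edges that are not improvement edges. We consider the policy that evaluates, in every iteration, all strategies with at most $k$ such edges and moves greedily with respect to the best valuations found. First, we construct games on which it counts in base $\Theta(k)$ using $\mathcal O(k)$ nodes per digit. Second, we prove a matching upper bound for sink games, the subclass used in Friedmann's lower bounds. On sink games with $N$ nodes, the worst-case number of iterations is therefore $k^{\Theta(N/k)}$ for all $k$ between $2$ and a fixed fraction of $N$, and it is polynomial if and only if $k=\Omega(N)$. The corresponding policy with a lookahead of $\lambda\ge2$ ordinary improvement steps has, in the same range, a worst case between $2^{\Omega(N/\lambda)}$ and $\lambda^{\mathcal O(N/\lambda)}$.*

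## 1. Introduction

In a parity game, two players move a token forever along the edges of a directed graph. Every node carries a priority, and the parity of the greatest recurring priority decides who wins. These games underlie model checking for the modal $\mu$-calculus and the emptiness problem for tree automata.

They can be solved in quasi-polynomial time [1], and polynomial algorithms based on fixed point search have recently been announced; see [2]. The strategy improvement algorithm of Vöge and Jurdziński [13] works differently. It evaluates a strategy, switches some edges that lead to better-valued nodes, and repeats.

Friedmann [8, 9] showed that this takes exponentially many iterations under both the locally optimizing policy and Schewe's globally optimizing policy [12]. Lower bounds for many other policies followed; see, for instance, [5]. In the conclusion of [8], Friedmann locates the difficulty in profitable combinations of edges of which some, taken alone, are not improvement edges. He proposes to admit such combinations. Fearnley [7] does so for structures that the algorithm has seen before.

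In this paper, we admit *all* combinations with at most $k$ non-improvement edges, together with any number of improvement edges. The *$k$-optimizing policy* evaluates all of them and selects a strategy that is at least as good as each of them at every node. We prove that its worst-case number of iterations on sink games with $N$ nodes is
$$k^{\Theta(N/k)}\qquad(2\le k\le N/c_0),$$
where $c_0$ is an absolute constant. Thus Friedmann's super-polynomial bound survives every sublinear budget $k$, and no linear one. The lower bound holds for a class of policies that respect the budget and make a minimum of progress. The upper bound holds for every policy that does at least as well as all changes of at most $k$ nodes. Size is measured in nodes, and the out-degree is not bounded.

The lanes, the cycles that hide a profitable exit, and the counter layout in our construction descend from [8, 9]. Qiao and Yao [11] defeat a different kind of fixed-depth lookahead in discounted games by replicating states. We use replication too, but giving each bit $k$ nodes of its own leaves room for only $N/k$ bits. The additional factor $\log k$ in our exponent comes from letting $\Theta(k)$ stubborn structures overlap on $\mathcal O(k)$ nodes. The upper bound is inspired by the search for small dominions of Jurdziński, Paterson and Zwick [10]. Their algorithm deletes the dominions that it finds. Strategy iteration deletes nothing, so a different argument is needed.

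Section 2 introduces sink games and Section 3 the policies. Section 4 describes two gadgets, from which Section 5 builds the counter. Section 6 gives the upper bound. The longer proofs are given in full in the appendix.

## 2. Parity Games

A *parity game* $G=(V,V_0,V_1,E,\Omega)$ consists of a finite directed graph without dead ends, a partition of its nodes between players 0 and 1, and an injective priority function $\Omega:V\to\mathbb N$. A node of greater priority is *more relevant*. A simple cycle is *even* or *odd* according to its greatest priority. A *strategy* $\sigma$ selects a successor for each node of its player, who is player 0 unless stated otherwise. The graph $G|_\sigma$ arises by deleting that player's other edges.

A strategy $\sigma$ of player 0 is *admissible* for a node $q$ with a loop if all cycles of $G|_\sigma$ except this loop are even. We call $G$ a *sink game* [9, 4] if

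- there is a node $q$ of least priority $1$ whose only edge is a loop,
- player 0 has an admissible strategy, and
- player 1 has a strategy that leaves only odd cycles.

Solving an arbitrary parity game reduces in polynomial time to finding an optimal strategy in a sink game [4, Lemma 4]. From now on, all games are sink games.

Define *weights* by $w(q)=0$ and $w(v)=(-10)^{\Omega(v)}$ for $v\ne q$. The weight of a path is the sum of the weights of its nodes. We constantly use the following rule: a linear combination of weights with integer coefficients of absolute value at most 9 has the sign of its most relevant nonzero term. We say that the node of this term *dominates*.

## 3. Strategy Improvement

The *valuation* $\Xi_\sigma(v)$ of an admissible strategy $\sigma$ is the least weight of a path from $v$ to $q$ in $G|_\sigma$. Such a path exists, as one sees by playing $\sigma$ against the above strategy of player 1. Shortest paths are simple. Comparing these numbers amounts to comparing the path components of the valuations of [13], which are the only components that matter in sink games.

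Let $x:V\to\mathbb R$ with $x(q)=0$. A strategy $\rho$ *supports* $x$ if $x(v)\le w(v)+x(u)$ for every edge $(v,u)$ of $G|_\rho$. Every admissible strategy supports its own valuation.

**Lemma 1.** *If $\rho$ supports $x$, then $\rho$ is admissible and $\Xi_\rho\ge x$.*

*Proof.* Sum the inequalities along cycles and along paths to $q$. □

An edge $(v,u)$ with $v\in V_0$ is an *improvement edge* for $\sigma$ if $\Xi_\sigma(u)\ge\Xi_\sigma(\sigma(v))$, and a *proper* one if the inequality is strict. Otherwise it is a *non-improvement edge*. The algorithm starts with an admissible strategy. As long as there is a proper improvement edge, it replaces $\sigma$ by an admissible strategy $\sigma'$ chosen by a *policy*. Policies may depend on the history of the run.

A *$k$-move* leads from $\sigma$ to any admissible strategy that has at most $k$ non-improvement edges for $\sigma$. Ordinary improvement steps are $0$-moves. Let $(\mathcal Tx)(v)$ be $w(v)$ plus the maximum (for $v\in V_0$) or minimum (for $v\in V_1$) of $x$ over the successors of $v$. The operator $\mathcal T$ is monotone, and $\mathcal T\Xi_\sigma\ge\Xi_\sigma$. We use three properties of policies.

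1. A policy has *width $k$ and depth $\lambda$* if $\sigma'$ always supports the pointwise maximum $\Phi=\max_{\rho\in F}\Xi_\rho$, for some nonempty set $F$ of strategies reachable from $\sigma$ by at most $\lambda$ successive $k$-moves.
2. It is *$\lambda$-eager* if always $\Xi_{\sigma'}\ge\mathcal T^\lambda\Xi_\sigma$.
3. It is *$k$-exhaustive* if always $\Xi_{\sigma'}\ge\Xi_\rho$ for every admissible $\rho$ that differs from $\sigma$ in at most $k$ nodes.

A lower bound needs some assumption like eagerness, because a policy of width 0 that knows the optimum finishes in linearly many iterations [9, Lemma 4.3].

Given $F$, the *greedy strategy* selects at every node of player 0 a successor maximizing $\Phi$. It supports $\Phi$: at a node $v$, use the inequalities of a $\rho\in F$ with $\Xi_\rho(v)=\Phi(v)$. By Lemma 1 it is at least as good as every member of $F$. The following policies return the greedy strategy.

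- The *$k$-optimizing policy* takes for $F$ all results of a $k$-move.
- The *$k$-neighbourhood policy* takes all admissible strategies that differ from $\sigma$ in at most $k$ nodes.
- The *$\lambda$-lookahead policy* takes all strategies reachable in at most $\lambda$ ordinary improvement steps. It is related to the multi-step greedy policies of [6].

**Lemma 2.** *Let $k,\lambda\ge1$.*

1. *The locally and globally optimizing policies have width 0 and depth 1 and are 1-eager.*
2. *The $k$-optimizing and $k$-neighbourhood policies have width $k$ and depth 1 and are $k$-exhaustive. Every $k$-exhaustive policy is 1-eager.*
3. *The $\lambda$-lookahead policy has width 0 and depth $\lambda$, and is $\lambda$-eager and $\lambda$-exhaustive.*

*Proof.* If $\rho$ arises from $\sigma$ by a $0$-move that selects a best successor at $v$, then $\Xi_\rho\ge\Xi_\sigma$ and hence $\Xi_\rho(v)\ge(\mathcal T\Xi_\sigma)(v)$. The locally optimizing policy does this at all nodes, and the globally optimizing policy makes a $0$-move that is at least as good. Applying the observation to a single node, or to all nodes $\lambda$ times in succession, gives the other claims about eagerness.

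Only the last claim of item 3 does not now follow from the definitions. We use the argument of [9, Lemma 4.3]. Let an admissible $\rho$ differ from $\sigma$ in at most $\lambda$ nodes. Switch to edges of $\rho$ as long as one of them is a proper improvement edge. After at most $\lambda$ steps, the valuation $x$ satisfies $x(v)\ge w(v)+x(\rho(v))$ on $V_0$. Starting at any node $v$, follow $\rho$ and those edges of player 1 that minimize $x$. A cycle on this walk has weight at most 0, so the walk reaches $q$. Its weight is at most $x(v)$. Hence $x\ge\Xi_\rho$. □

## 4. Critical Graphs

Fix $k\ge0$ and $\lambda\ge1$. Let $R=300\lambda$, let $K\ge1$ be the least power of two greater than $Rk$, and put $M=4K-1$.

Both gadgets consist of layers of *switch nodes*, named $b$ and owned by player 0. Each switch node has an edge to a *fallback* node $f$. Player 1 can move to many switch nodes of a layer, and reaches $f$ as long as one of them points there.

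A *wide lane* of length $L$ with fallback $f$ and input $p_0$ has, for $1\le l\le L$,

- $K$ switch nodes $b_{l,s}$ with successors $f$ and $p_{l-1}$, and
- a player 1 node $p_l$ whose successors are these $K$ nodes.

All these nodes have odd priorities. The *output* is $p_L$. The *toll*
$$\kappa=\sum_{l=1}^L\Big(w(p_l)+\min_sw(b_{l,s})\Big)<0$$
is the least weight collected on the way through the lane to $p_0$.

**Lemma 3.** *Every valuation $x=\Xi_\rho$ satisfies*

1. *$x(p_l)<\max\{x(f),x(p_0)\}$ for $l\ge1$,*
2. *$x(p_L)\le\max\{x(f),\kappa+x(p_0)\}$,*
3. *$(\mathcal T^{2L}x)(p_L)\ge\kappa+x(p_0)$.*

*Proof.* Use induction over the layers and the fact that all weights in the lane are negative. For item 2, let player 1 choose the switch node of least weight. □

The second gadget replaces the stubborn cycles of [8] by overlapping structures that we call *tangles*, borrowing the word from [3]. Let $U$ be a vector space with $4K$ elements over the two-element field, and let $D_1,\dots,D_M$ be the complements of its linear hyperplanes. As in the Hadamard code,
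$$|D_j|=2K,\qquad|D_j\setminus D_{j'}|=K\quad(j\ne j').\tag{1}$$

A *pool* consists of $R$ layers of switch nodes, each layer indexed by $U$. A tangle $\tau$ is assigned one of the above sets, written $D_\tau$. It uses the nodes with indices in $D_\tau$ in two pools, one with fallback $\alpha$ and one with fallback $\beta$. The tangles sharing a pair of pools form a *unit* $\omega$. Figure 1 lists the edges, with $f\in\{\alpha,\beta\}$, $1\le l\le R$ and $p^f_{\tau,0}:=h_\tau$.

| Node | Player | Successors |
|---|---|---|
| $b^f_{\omega,l,s}$ $(s\in U)$ | 0 | $f$, and $c^f_{\tau,l}$ for all $\tau\in\omega$ with $s\in D_\tau$ |
| $c^f_{\tau,l}$ | 0 | $p^f_{\tau,l-1}$, $g_{\tau,l}$ |
| $p^f_{\tau,l}$ $(l<R)$ | 1 | $h_\tau$, and $b^f_{\omega,l,s}$ for $s\in D_\tau$ |
| $h_\tau$ | 1 | $m_\tau$, and $b^\alpha_{\omega,R,s}$, $b^\beta_{\omega,R,s}$ for $s\in D_\tau$ |

**Figure 1. The Tangles $\tau$ of a Unit $\omega$**

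Among the nodes in the first column, only $h_\tau$ has an even priority, and it is more relevant than the odd ones. If player 0 keeps all edges inside the tangle, player 1 must take the profitable *exit* $m_\tau$. We then call the tangle *closed*.

Left alone, a tangle closes one layer at a time. By (1), this remains so when one other tangle of its unit is already closed. A tangle closes quickly, however, when its *triggers* $g_{\tau,l}$ obtain high values. Partial progress in a pool is erased when its fallback overtakes the other fallback.

The following notion measures such progress. Let $P$ be a set of switch nodes with fallback $f$, and let $P_l$ consist of its members in layers $l$ and above. A vector $x$ *holds $P$ from layer $l$* if

- **(H1)** $x(u)<x(f)$ for every successor $u\ne f$ of a node in $P_l$, and
- **(H2)** $x(b)\ge w(b)+x(f)$ for all but at most $lk$ nodes $b\in P_l$.

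It then also holds $P$ from every later layer.

## 5. Lower Bound

The game $\mathcal G_{n,k,\lambda}$ implements a counter with $n$ digits in base $M+1=4K$. It has a tangle $\tau=(i,j)$ with $D_\tau=D_j$ for every digit $1\le i\le n$ and every $1\le j\le M$. Each digit has three units: one for $j=1$, one for the even $j$, and one for the odd $j\ge3$. The *prerequisites* of $(i,j)$ are the tangles $(i',M)$ with $i'<i$ and, if $j>1$, the tangle $(i,j-1)$.

Besides the nodes of Figure 1, the game contains

- the *timer*, a wide lane of length $10\lambda$ with fallback $\alpha$, input $o$, output $z$ and toll $\kappa$;
- for every unit $\omega$ a *delay lane*, a wide lane of length $70\lambda$ with fallback $\beta$, input $d_\omega$, output $e_\omega$ and toll $\kappa_\omega$;
- the nodes of Figure 2.

For $\tau\in\omega$ we also write $d_\tau,e_\tau,\kappa_\tau$ for $d_\omega,e_\omega,\kappa_\omega$.

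| Node | Player | Successors |
|---|---|---|
| $q$ | 1 | $q$ |
| $\alpha$ | 0 | $q$, $y'_1,\dots,y'_n$ |
| $\beta$ | 0 | $q$, $y_1,\dots,y_n$ |
| $o$ | 0 | $\beta$ |
| $d_\omega$ | 0 | $a_\tau$ for $\tau\in\omega$ |
| $g_{\tau,l}$ | 1 | $z$, and $a_\pi$, $e_\pi$ for all prerequisites $\pi$ of $\tau$ |
| $y_i$ | 0 | $e_\omega$ for the units $\omega$ of digit $i$ |
| $y'_i$ | 0 | $a_{(i,1)},\dots,a_{(i,M)}$ |
| $a_\tau$ | 1 | $h_\tau$ |
| $m_{(i,j)}$ | 0 | $q$, $y_{i+1},\dots,y_n$ |

**Figure 2. The Remaining Nodes of $\mathcal G_{n,k,\lambda}$**

The nodes $h_\tau$, $o$ and $m_\tau$ have even priorities, and all others have odd ones. Priorities increase in the following order and are otherwise arbitrary:

1. $q$, then $\alpha$ and $\beta$;
2. all nodes named $b$, $c$, $p$ or $d$, which includes the outputs of the lanes;
3. the triggers, with $g_{\tau,l}$ before $g_{\tau,l+1}$;
4. the nodes $h_\tau$, then $o$;
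5. for $i=1,\dots,n$ in turn: $y_i,\ y'_i,\ a_{(i,1)},\ m_{(i,1)},\ \dots,\ a_{(i,M)},\ m_{(i,M)}$.

We use the initial strategy $\iota$ of [8], which selects the successor of greatest weight everywhere.

**Lemma 4.** *$\mathcal G_{n,k,\lambda}$ is a sink game with $\mathcal O(n\lambda(\lambda k+1))$ nodes, and $\iota$ is admissible.*

*Proof.* The timer and each digit have $\mathcal O(RK)$ nodes. Let player 1 move from every $h_\tau$ to $m_\tau$. On a cycle, $h_\tau$ is then followed by $m_\tau$, the node $m_\tau$ by a more relevant $y_i$, and $o$ by $\beta$ and some $y_i$. So every cycle is odd.

The strategy $\iota$ sends $\alpha$, $\beta$ and all exits to $q$. It sends the first layer of the timer to $o$ and all other switch nodes to their fallbacks. Thus no switch node, exit, $\alpha$ or $\beta$ lies on a cycle, and the remaining nodes span no cycle except the loop at $q$. □

A *state* of the counter is a number $\nu$ with digits $\nu_n\dots\nu_1$. Its *current* tangles are the $(i,\nu_i)$ with $\nu_i>0$. A unit without a current tangle is *idle*.

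If $\nu$ is not maximal, let $i$ be least with $\nu_i<M$. The *next* tangle is $(i,\nu_i+1)$. The *exposed* tangles are the current ones, the next one, and the $(i',1)$ with $i'\le i$. These are the only tangles whose triggers may be active. More precisely:

- **(E1)** Every unit contains at most one exposed tangle.
- **(E2)** Every tangle $(i',j')$ that is not exposed has a prerequisite that is not current, namely $(i,M)$ if $i'>i$, and $(i',j'-1)$ otherwise.

A *round* increments the counter as follows. At first $\beta$ is better than $\alpha$, and the $\beta$-pools keep all unexposed tangles open. When the timer has run through, the next tangle is triggered and closes. The node $\alpha$ profits from this at once, whereas $\beta$ and the lower exits have to wait for a delay lane. So $\alpha$ takes the lead, which resets the timer and the $\alpha$-pools and reopens the lower digits. When the delay lane has run through, $\beta$ leads again. This resets the $\beta$-pools and the idle delay lanes.

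To make this precise, define for $\tau=(i,j)$
$$\eta_\tau=w(a_\tau)+w(h_\tau)+w(m_\tau),\qquad\Delta_\tau=w(y_i)+\kappa_\tau+w(d_\tau)+\eta_\tau.$$
Both are positive and increase with $j$, since $m_\tau$ dominates. Let $S_i(\nu)$ be the sum of the $\Delta_\tau$ over the current tangles of the digits above $i$. For a current tangle $\tau$ of digit $i$, the *target* of $a_\tau$ is $\eta_\tau+S_i(\nu)$, and the *target* of $e_\tau$ is
$$\kappa_\tau+w(d_\tau)+\eta_\tau+S_i(\nu)=S_{i-1}(\nu)-w(y_i).$$
Put $B(\nu)=w(\beta)+S_0(\nu)$. If $\nu\neq0$ and its lowest current tangle $\tau$ belongs to digit $i$, put
$$A(\nu)=w(\alpha)+w(y'_i)+\eta_\tau+S_i(\nu).$$
Whenever the terms are defined,
$$0<A(\nu)<B(\nu)<S_0(\nu)\ \ (\nu\ne0),\qquad S_0(\nu)<A(\nu+1).\tag{2}$$
Here $y'_i$ dominates $B(\nu)-A(\nu)$, and the exit of the next tangle dominates $A(\nu+1)-S_0(\nu)$.

We track three sets of switch nodes.

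- $P^z$ consists of those of the timer.
- $P^\alpha(\nu)$ consists of those in the $\alpha$-pools that no current tangle uses.
- $P^\beta(\nu)$ consists of those in the $\beta$-pools that no exposed tangle uses, and those in the delay lanes of idle units.

Let $x_t$ be the valuation after $t$ iterations. If the algorithm has stopped, we continue the sequence constantly.

A non-maximal state $\nu$ is *ready* at time $t$ if $x_t$ holds $P^\beta(\nu)$ from layer 2, and $x_t(a_\tau)$ and $x_t(e_\tau)$ are at least their targets for all current $\tau$.

A state $\nu\ne0$ is *announced* at time $t$ if $x_t$ holds $P^z$ and $P^\alpha(\nu)$ from layer 1, $x_t(\alpha)=A(\nu)$, and the same targets are met, except possibly that of $e_\tau$ for the lowest current $\tau$.

**Lemma 5.** *Consider a run from $\iota$ of a $\lambda$-eager policy of width $k$ and depth $\lambda$.*

1. *State $0$ is ready at time $0$.*
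2. *If $\nu$ is ready at time $t$, then $\nu+1$ is announced at time $t+33$.*
3. *If a non-maximal $\nu$ is announced at time $t$, then it is ready at some later time.*

The proof is in Appendix A.1 and A.2. By the lemma, the value of $\alpha$ starts at $w(\alpha)<0$ and then assumes all the values $A(\nu)$. These are distinct by (2). Since $K\ge k+1$, we obtain the lower bound.

**Theorem 6.** *Let $n,\lambda\ge1$ and $k\ge0$. On the sink game $\mathcal G_{n,k,\lambda}$, which has $\mathcal O(n\lambda(\lambda k+1))$ nodes, every $\lambda$-eager policy of width $k$ and depth $\lambda$ needs at least $(4k+4)^n-1$ iterations from $\iota$.*

## 6. Matching Upper Bound

Consider a run $\sigma_0,\dots,\sigma_T$ of a $k$-exhaustive policy on any sink game with $N$ nodes, where $2\le k\le N$. The valuations $x_t$ increase and are pairwise different.

Different subsets of $V\setminus\{q\}$ have different weights. It follows that different nodes have different values: if shortest paths from $u\ne u'$ had the same node set, a proper suffix of the first would be a shortest path from $u'$ of a different weight. Hence each node has a unique shortest path, which we call its *path* at time $t$. These paths form a tree with root $q$.

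For an integer threshold $\theta\ge2$, call $q$ and the nodes of priority at least $\theta$ *heavy*, and the others *light*. The *$\theta$-head* of $u$ is the first heavy node on its path. Let $x^\theta_t(u)$ be the total weight of the heavy nodes on this path. It is a multiple of $10^\theta$, and
$$|x_t(u)-x_t^\theta(u)|<10^\theta/9.\tag{3}$$
So $x^\theta_t$ arises from $x_t$ by rounding and is nondecreasing in $t$. A time $t<T$ is *$\theta$-stable* if $x_t^\theta=x_{t+1}^\theta$. It is then stable for all greater thresholds.

We decompose the tree into *$\theta$-cells*. The set $V$ is a cell with root $q$. If a cell contains heavy nodes other than its root, the most relevant of them is its *pivot*. The cell then *splits* into two cells. The first consists of the nodes whose paths contain the pivot, and has the pivot as its root. The second consists of the other nodes and keeps the old root. The following facts hold by induction.

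- **(C1)** Roots are heavy, and the path of a node in a cell stays in the cell until it reaches the root.
- **(C2)** A node inside a cell and a node outside it differ in $x_t^\theta$, since some pivot lies on exactly one of their paths.
- **(C3)** Pivots become less relevant along nested cells, and every heavy node except $q$ is the pivot of exactly one cell. The cells that do not split are the classes of nodes with equal heads.

The first lemma says that stable times cannot differ in just a few places. It is the only point at which we use more than 1-eagerness.

**Lemma 7.** *Let $s$ and $t$ be $\theta$-stable, and let $C$ be a $\theta$-cell with the same root at both times. If at most $k$ nodes of $C$ have different $\theta$-heads at $s$ and $t$, then every node of $C$ has the same heavy nodes of $C$ on its path at both times.*

Consequently, a description of the decomposition may skip splits that remove only a few nodes. We *mark* cells as follows, starting with $V$. A marked cell $C$ is *large* if $|C|>k$. Its *core* $C^\circ$ is then the smallest cell inside $C$ with $|C\setminus C^\circ|\le k/2$. The cells with this property contain more than half of $C$, so they form a chain. If the core splits, its two parts are marked and become the ordered children of $C$.

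List each cell with its root first and its other nodes by decreasing relevance. The *$\theta$-code* of a time records

- the shape of the tree of marked cells,
- the size of each marked cell, and
- for each large marked $C$, the positions in the list of $C$ of the root of $C^\circ$ and of its pivot, if it has one.

**Lemma 8.** *There are $k^{\mathcal O(N/k)}$ possible codes. If two $\theta$-stable times $s,t$ have the same $\theta$-code, then $x_s^\theta=x_t^\theta$.*

Both lemmas are proved in Appendix A.3.

**Theorem 9.** *Let $2\le k\le N$. Every $k$-exhaustive policy stops after $k^{\mathcal O(N/k)}$ iterations on every sink game with $N$ nodes, from every admissible strategy.*

*Proof.* For $t<T$, let $v\neq q$ be the most relevant node with $x_t^{\Omega(v)}\ne x_{t+1}^{\Omega(v)}$. Then $t$ is $\theta$-stable for $\theta=\Omega(v)+1$. Label $t$ by $v$, its $\theta$-code, and the number of nodes whose paths contain $v$.

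Suppose that $s<t$ agree in the first two entries. By Lemma 8 and monotonicity, $x^\theta$ is constant from $s$ to $t$. During this interval, the set of nodes whose paths contain $v$ can only grow if $\Omega(v)$ is even, and only shrink if it is odd. It does change from $s$ to $s+1$, so the third entries differ.

Hence $T\le N^2k^{\mathcal O(N/k)}$. Finally, $N\le k\cdot2^{N/k}\le k^{2N/k}$. □

**Corollary 10.** *There is a constant $c_0$ such that the worst-case number of iterations on sink games with at most $N$ nodes is*

1. *$k^{\Theta(N/k)}$ for the $k$-optimizing and the $k$-neighbourhood policy, if $2\le k\le N/c_0$;*
2. *between $2^{\Omega(N/\lambda)}$ and $\lambda^{\mathcal O(N/\lambda)}$ for the $\lambda$-lookahead policy, if $2\le\lambda\le N/c_0$.*

*For $2\le k=k(N)\le N$, the worst case of the two policies in item 1 is polynomial in $N$ if and only if $k=\Omega(N)$.*

*Proof.* Combine Lemma 2 with Theorems 6 and 9, using $\mathcal G_{n,k,1}$ and $\mathcal G_{n,0,\lambda}$ with the largest $n$ that fits. Games with fewer than $k$ nodes take a $k$-exhaustive policy at most one iteration. For the last claim, $(N/k)\log k=\mathcal O(\log N)$ forces $k>\sqrt N$ for large $N$, and then $N/k=\mathcal O(1)$. The converse is immediate. □

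## 7. Conclusion

Admitting non-improvement edges does help strategy iteration on sink games, and we have determined by how much, up to a constant factor in the exponent. At this precision it makes no difference whether the $k$ free choices may be accompanied by arbitrarily many improvement edges.

We have counted iterations only. An iteration of the $k$-neighbourhood policy can be carried out by enumeration in time $N^{\mathcal O(k)}$. The choice $k=\lceil\sqrt N\rceil$ thus gives a deterministic strategy iteration for sink games that runs in time $N^{\mathcal O(\sqrt N)}$, the bound obtained recursively in [10]. By Corollary 10, this analysis is tight.

Two questions remain open. For the $\lambda$-lookahead policy, our bounds differ by a factor $\log\lambda$ in the exponent. We also do not know whether the factor $\log k$ in Corollary 10 persists for games of bounded out-degree.

## A. Appendix

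### A.1. Keeping Tangles Open

Every valuation $x=\Xi_\rho$ on $\mathcal G_{n,k,\lambda}$ satisfies
$$x(g_{\tau,l})<x(z),\qquad x(c^f_{\tau,l})<\max\{x(h_\tau),x(g_{\tau,l})\}.\tag{4}$$
For the second inequality, note that $p^f_{\tau,l-1}$ is either $h_\tau$ or a player 1 node of negative weight with an edge to $h_\tau$.

Call $\tau$ *$f$-open* if $x(h_\tau)<w(h_\tau)+x(f)$. Since $a_\tau$ dominates $h_\tau$, this implies $x(a_\tau)<x(f)$. A strategy *obeys $P$ from layer $l$* if it sends all but fewer than $K$ nodes of $P_l$ to their fallback. If $\Xi_\rho$ holds $P$ from a layer $l\le R$, then $\rho$ obeys $P$ from $l$, because $lk<K$.

**Lemma 11.** *Let $\rho$ be admissible and $x=\Xi_\rho$.*

1. *If $\rho$ obeys $P^z$ from $l\le10\lambda$, then $x(z)<x(\alpha)$, and (H1) holds for $P^z$ from $l+1$.*
2. *If $\rho$ additionally obeys $P^\alpha(\nu)$ from $l'\le R$, then all non-current tangles are $\alpha$-open, and (H1) holds for $P^\alpha(\nu)$ from $l'+1$.*
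3. *Suppose that $\rho$ obeys $P^\beta(\nu)$ from $l\le70\lambda$. Then every unexposed tangle is $\beta$-open and its triggers have values below $x(\beta)$. Every non-current $\pi$ has $x(a_\pi)<x(\beta)$ or $x(e_\pi)<x(\beta)$. Moreover, (H1) holds for $P^\beta(\nu)$ from $l+1$.*

*Proof.* (1) Every layer $j\ge l$ of the timer contains a switch node that points to $\alpha$. Hence $x(p_j)<x(\alpha)$.

(2) By equation (1), a non-current $\tau$ uses at least $K$ nodes of $P^\alpha(\nu)$ in each layer. In every layer $j\ge l'$, one of them points to $\alpha$. Thus $\tau$ is $\alpha$-open, and $x(p^\alpha_{\tau,j})<x(\alpha)$ for $l'\le j<R$. All triggers have values below $x(z)<x(\alpha)$. So $x(c^\alpha_{\tau,j})<x(\alpha)$ for $j>l'$. These nodes include all successors to be checked in (H1).

(3) As in item 1, the delay lanes of idle units satisfy (H1) from $l+1$, and their outputs have values below $x(\beta)$. By (E1) and the argument of item 2, every unexposed $\tau$ is $\beta$-open and has $x(p^\beta_{\tau,j})<x(\beta)$ for $l\le j<R$.

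Let $\pi$ be non-current. If its unit is idle, then $x(e_\pi)<x(\beta)$. Otherwise $\pi$ is unexposed by (E1), and $x(a_\pi)<x(\beta)$. By (E2), all triggers of unexposed tangles therefore have values below $x(\beta)$. Now (H1) follows as in item 2. □

**Lemma 12.** *Let the policy have width $k$ and depth $\lambda$.*

1. *If $x_t$ holds $P^z$ from $l$ and $P^\alpha(\nu)$ from $l'$, then $x_{t+1}$ holds them from $l+2\lambda$ and $l'+2\lambda$, provided that $l+2\lambda\le10\lambda$ and $l'+2\lambda\le R$.*
2. *If $x_t$ holds $P^\beta(\nu)$ from $l$, then $x_{t+1}$ holds it from $l+2\lambda$, provided that $l+2\lambda\le70\lambda$.*

*Proof.* We argue for one set $P$ with fallback $f$. In item 1, both sets are treated simultaneously.

Suppose that $\Xi_\sigma$ holds $P$ from $j$, and that $\rho$ arises from $\sigma$ by a $k$-move. At each node of $P_j$ that is not an exception in (H2), $\sigma$ selects $f$, and all other edges are non-improvement edges. So $\rho$ sends all but at most $(j+1)k<K$ nodes of $P_j$ to $f$. By Lemma 11, $\Xi_\rho$ holds $P$ from $j+1$. It follows that the valuations of all members of $F$ hold $P$ from $l+\lambda$.

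Their maximum $\Phi$ does so too. The strict inequalities (H1) pass to the maximum. Condition (H2) is inherited from a single $\rho\in F$ with $\Xi_\rho(f)=\Phi(f)$.

At a non-exceptional node $b\in P_{l+\lambda}$ we now have $\Phi(b)>w(b)+\Phi(u)$ for every successor $u\ne f$. The new strategy supports $\Phi$, so it sends $b$ to $f$. By Lemma 11, $x_{t+1}$ holds $P$ from $l+\lambda+1\le l+2\lambda$. □

From now on we write $S_i$ for $S_i(\nu)$.

**Lemma 13.** *Assume the hypothesis of Lemma 11(2) with $\nu\ne0$, or that of Lemma 11(3). Then $x(y_{i'})\le S_i$ whenever $i'>i$. Consequently $x(\beta)\le B(\nu)$, and $x(a_\pi)\le\eta_\pi+S_i$ for every tangle $\pi$ of digit $i$. In the first case we also have $x(\alpha)\le A(\nu)$.*

*Proof.* Put $\mu=\max\{x(\alpha),x(\beta)\}$ in the first case and $\mu=x(\beta)$ in the second. Let $Z_i$ be the maximum of $0$ and all $x(y_{i'})$ with $i'>i$. Player 1 can take the exit, so $x(a_\pi)\le\eta_\pi+Z_i$ for $\pi$ of digit $i$.

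Consider a unit $\omega$ of digit $i$, and let $\rho(d_\omega)=a_\pi$. If $\pi$ is not current, Lemmas 11 and 3(2) give $x(e_\omega)\le\mu$. If it is current, then $x(e_\omega)\le\max\{\mu,\ \Delta_\pi-w(y_i)+Z_i\}$. Therefore
$$Z_{i-1}\le\max\{Z_i+S_{i-1}-S_i,\ \mu+w(y_i)\}.$$
We have $Z_n=S_n=0$, and $w(y_{i+1})+S_{i-1}-S_i<w(y_i)$ because $y_{i+1}$ dominates. Downward induction gives
$$Z_i\le\max\{S_i,\ \mu+w(y_{i+1})\}\qquad(0\le i<n).\tag{5}$$

In the first case, the shortest path from $\alpha$ cannot continue through $y'_i$ to $a_\pi$ for a non-current $\pi$, as $x(a_\pi)<x(\alpha)$. So either $x(\alpha)=w(\alpha)<0$, or
$$x(\alpha)\le w(\alpha)+w(y_i')+\eta_\pi+Z_i\tag{6}$$
for a current $\pi$ of some digit $i$. With $S_i$ in place of $Z_i$, the right-hand side is at most $A(\nu)$. Indeed, it equals $A(\nu)$ if $\pi$ is the lowest current tangle, and otherwise it is below $S_{i-1}<A(\nu)$.

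We claim that $\mu\le S_0$. If $\mu=x(\beta)$, this follows from $\mu<Z_0$ and (5). Otherwise we are in the first case with $\mu=x(\alpha)$, and may assume (6). The inequality $Z_i\le\mu+w(y_{i+1})$ would give $x(\alpha)<\mu$. Hence $Z_i\le S_i$, and $\mu\le A(\nu)<S_0$.

Since $S_0+w(y_{i+1})<S_i$, the claim and (5) give $Z_i\le S_i$ for all $i$. All assertions follow, the last one from (6). □

### A.2. Proof of Lemma 5

Eagerness gives $x_{t+1}\ge\mathcal Tx_t\ge x_t$ and $x_{t+j}\ge\mathcal T^{\lambda j}x_t$. So lower bounds persist, and they propagate backwards along at least one edge per iteration. By Lemma 3(3), they pass through the timer in 20 iterations and through a delay lane in 140. Eagerness also gives (H2) in the following observation.

**(Reset)** If $x_{t-1}(f)=x_t(f)$ and $x_t$ satisfies (H1) for $P$ from layer 1, then $x_t$ holds $P$ from layer 1.

*Item 1.* The strategy $\iota$ sends all of $P^\beta(0)$ to $\beta$. By Lemma 11(3), $x_0$ holds this set from layer 2. There are no current tangles.

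*Item 2.* Let $\tau=(i,j)$ be the next tangle and $\omega$ its unit. As $2+33\cdot2\lambda\le70\lambda$, Lemma 12 shows that Lemmas 11(3) and 13 apply at all times from $t$ to $t+33$.

We first bound $x(\alpha)$ at these times. Let $\pi=(i',j')\ne\tau$. If $\pi$ is unexposed, then $x(a_\pi)<x(\beta)<S_0$. If it is exposed, then $j'\le\nu_{i'}$, and
$$w(y'_{i'})+x(a_\pi)\le w(y'_{i'})+\eta_\pi+S_{i'}<\Delta_\pi+S_{i'}\le S_0.$$
Hence
$$x(\alpha)\le\max\{S_0,\ w(\alpha)+w(y'_i)+x(a_\tau)\}\le A(\nu+1).\tag{7}$$

Next we follow the lower bounds. The targets give $x(\beta)\ge B(\nu)$ and $x(m_\tau)\ge w(m_\tau)+S_i$ from time $t+2$ on. From time $t+23$ on, therefore,
$$x(z)\ge\Gamma:=\kappa+w(o)+B(\nu).$$
The difference $\Gamma-S_0$ is dominated by $o$, and $x(m_\tau)>\Gamma$. Every prerequisite $\pi$ of $\tau$ is current. If it belongs to digit $i'$, both its targets are at least $S_{i'-1}-w(y_{i'})$. This exceeds $\Gamma$, as $y_{i'}$ dominates.

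Put $\gamma_l=\Gamma+w(g_{\tau,l})$. Figure 3 lists the resulting bounds, for both fallbacks $f$, all layers $l$ and all $s\in D_\tau$.

| From time | Bound |
|---|---|
| $t+24$ | $x(g_{\tau,l})\ge\gamma_l$ |
| $t+25$ | $x(c^f_{\tau,l})\ge w(c^f_{\tau,l})+\gamma_l$ |
| $t+26$ | $x(b^f_{\omega,l,s})\ge w(b^f_{\omega,l,s})+w(c^f_{\tau,l})+\gamma_l$ |
| $t+27$ | $x(h_\tau)>\Gamma>\gamma_1$, since $h_\tau$ dominates |
| $t+28$ | $x(p^f_{\tau,l})>\gamma_{l+1}$ for $1\le l<R$, since $g_{\tau,l+1}$ dominates |
| $t+29$ | $x(c^f_{\tau,l})>w(c^f_{\tau,l})+\gamma_l$ |

**Figure 3. Closing the Next Tangle**

We claim that at time $t+29$ the shortest path from $h_\tau$ moves directly to $m_\tau$. Suppose not. Let $(v,u)$ be the first edge on which it leaves the set consisting of $h_\tau$, the nodes $c^f_{\tau,l}$ and $p^f_{\tau,l}$, and the switch nodes used by $\tau$. The nodes between $h_\tau$ and $u$ have negative weights, so $x(h_\tau)<w(h_\tau)+x(u)$. There are two cases.

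- The node $v$ is a switch node of layer $l$. By Figure 3, $x(u)\ge w(c^f_{\tau,l})+\gamma_l$. This exceeds $S_0+w(h_\pi)$ for every $\pi$, since $o$ dominates. So $u\ne\beta$. The other tangles $\pi$ of $\omega$ are unexposed, so (4) and Lemma 11(3) exclude $u=c^f_{\pi,l}$. Hence $u=\alpha$.
- The edge is $(c^f_{\tau,l},g_{\tau,l})$. The last row of Figure 3 gives $x(u)>\gamma_l$, and so $x(z)>\Gamma$. As $\kappa+x(o)\le\Gamma$, Lemma 3(2) yields $x(\alpha)\ge x(z)>x(u)$.

In both cases $x(\alpha)>S_0$ and $\tau$ is $\alpha$-open, so $x(a_\tau)<x(\alpha)$. This contradicts (7) and proves the claim.

Thus $a_\tau$ meets its target for $\nu+1$ from time $t+30$ on. By (7), $x(\alpha)=A(\nu+1)$ at times $t+32$ and $t+33$. The targets of the higher digits are unchanged.

By (Reset), it remains to check (H1) at time $t+33$. We have $x(o)\le w(o)+B(\nu)<A(\nu+1)$. Lemma 3(1) gives (H1) for the timer, and with (4) it shows that all triggers have values below $x(\alpha)$.

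Let $\pi=(i',j')$ be non-current for $\nu+1$. If it is unexposed for $\nu$, then $x(h_\pi)<w(h_\pi)+B(\nu)$. Otherwise $i'<i$, or $i'=i$ and $j'<j$, and we have $x(h_\pi)\le w(h_\pi)+w(m_\pi)+S_{i'}$. Both bounds are below $A(\nu+1)$, since $m_\tau$ dominates the difference. Now (4) gives (H1) for $P^\alpha(\nu+1)$.

*Item 3.* Let $\tau$ be the lowest current tangle and $i$ its digit. Write $A=A(\nu)$ and $B=B(\nu)$. Let $t_1$ be the first time from $t$ on with $x(o)\ge A$. We have $t_1>t$ by (H1) for the timer. The lower bound on $x(a_\tau)$ propagates through $d_\tau$, the delay lane, $y_i$ and $\beta$ to $o$. It gives $x_{t+144}(o)\ge w(o)+B>A$, so $t_1\le t+144$.

By induction, at each time $t'$ with $t\le t'<t_1$ the valuation holds $P^z$ from layer 1 and $P^\alpha(\nu)$ from layer $1+2\lambda(t'-t)$. For the step, Lemma 12 makes Lemma 13 applicable at time $t'+1$, so $x_{t'+1}(\alpha)=A$. If $t'+1<t_1$, Lemma 3(1) and (Reset) show that $P^z$ is again held from layer 1.

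Starting at $t_1-1$, we apply Lemma 12 four more times. This is allowed since $1+8\lambda\le10\lambda$ and $1+147\cdot2\lambda\le R$. Up to time $t_1+3$, therefore, Lemma 13 applies, $x(z)<x(\alpha)=A$, and all non-current tangles are $\alpha$-open.

At time $t_1$ we have $x(\beta)\ge A-w(o)>S_i\ge0$. The shortest path from $\beta$ thus moves to some $y_{i'}$, and $i'\le i$ by Lemma 13. It cannot return to $\beta$, so it traverses a whole delay lane and arrives at some $a_\pi$. If $\pi$ were non-current, we would get
$$x(\beta)<w(y_{i'})+x(a_\pi)<w(y_{i'})+A<A-w(o).$$
So $\pi=\tau$, and $x(e_\tau)\ge\kappa_\tau+w(d_\tau)+x(a_\tau)$. This means that $e_\tau$ meets its target. Consequently $x(\beta)=B$ at times $t_1+2$ and $t_1+3$.

Consider time $t_1+3$. For an idle unit $\omega$ we have $x(d_\omega)<A<B$, so its delay lane satisfies (H1) by Lemma 3(1). Every non-current $\pi$ has $x(h_\pi)<w(h_\pi)+A<B$, since $y'_i$ dominates. All triggers have values below $x(z)<B$. By (4), (H1) holds for all of $P^\beta(\nu)$ from layer 1. By (Reset), $\nu$ is ready. □

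### A.3. Proofs for the Upper Bound

*Proof of Lemma 7.* Let $r$ be the root of $C$. Put $X=x^\theta_s$, $Y=x^\theta_t$, $\delta=Y-X$ and $\varepsilon=10^\theta$. Let $w^\theta$ agree with $w$ on heavy nodes and vanish on light ones. For every edge $(v,u)$,
$$X(v)\ge w^\theta(v)+X(u)\ \text{ if }v\in V_0,\qquad X(v)\le w^\theta(v)+X(u)\ \text{ if }v\in V_1.\tag{8}$$
The first inequality follows by rounding $x_{s+1}(v)\ge w(v)+x_s(u)$ and using stability. The second follows by rounding $x_s(v)\le w(v)+x_s(u)$. The same inequalities hold for $Y$.

By (C1), $X(v)-X(r)$ is the weight of the heavy nodes that precede $r$ on the path of $v\in C$, and likewise for $Y$. It therefore suffices to show that $\delta$ is constant on $C$. Suppose not. Exchanging $s$ and $t$ if necessary, the maximum $\delta^*$ of $\delta$ on $C$ exceeds $\delta(r)$. Let $H\subseteq C\setminus\{r\}$ be the set on which it is attained.

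We draw *arcs* from each $v\in H$ to nodes $u\in H$, always with $X(v)=w^\theta(v)+X(u)$.

- If $v$ is light and has the same head $u$ at both times, draw an arc to $u$. We have $u\in C$ by (C1), and $X$ and $Y$ each agree on $v$ and $u$.
- For any other $v\in V_0$, draw an arc to $u=\sigma_t(v)$, which lies in $C$. Here $Y(v)=w^\theta(v)+Y(u)$, so (8) gives $\delta(u)\ge\delta^*$. Thus $u\in H$, and equality holds in (8).
- For any other $v\in V_1$, draw arcs to all successors $u$ with $X(v)=w^\theta(v)+X(u)$. The next node on the path of $v$ at time $s$ is one of them and lies in $C$. By (C2), they all lie in $C$. By (8) for $Y$, they lie in $H$.

Let $W$ be a strongly connected component of the arcs that no arc leaves. Each of its nodes lies on a simple cycle of arcs, and $w^\theta$ sums to zero on this cycle. Since $q\notin H$, all nodes of $W$ are light. So no arc of the first kind starts in $W$. Every node of $W$ therefore has different heads at the two times, and $|W|\le k$.

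Let $\rho$ agree with $\sigma_t$ on $W$ and with $\sigma_s$ elsewhere. Define
$$x'(v)=\begin{cases}x_t(v)-\delta^*+\varepsilon/2&\text{if }v\in W,\\x_s(v)&\text{otherwise.}\end{cases}$$
For $v\in W$, (3) gives $X(v)+\frac7{18}\varepsilon<x'(v)<X(v)+\frac{11}{18}\varepsilon$. In particular $x'\ge x_s$.

We check that $\rho$ supports $x'$. Edges of $G|_\rho$ that start outside $W$ belong to $G|_{\sigma_s}$, and $x'\ge x_s$ settles them. Edges inside $W$ belong to $G|_{\sigma_t}$, and $x'-x_t$ is constant on $W$. An edge $(v,u)$ that leaves $W$ starts in $V_1$ and is not an arc. So $X(u)\ge X(v)+\varepsilon$ by (8), and
$$w(v)+x'(u)>X(v)+\left(1-\tfrac19-\tfrac1{10}\right)\varepsilon>x'(v).$$

By Lemma 1, $\rho$ is admissible. The policy is $k$-exhaustive, so $x_{s+1}\ge\Xi_\rho\ge x'$. Hence $x_{s+1}(v)>X(v)+\varepsilon/9$ on $W$. By (3), this contradicts the stability of $s$. □

*Proof of Lemma 8.* We first count the codes. By minimality of the core, each child of a large marked cell $C$ has fewer than $|C|-k/2$ nodes. It follows by induction that the subtree of $C$ contains at most $2|C|/k-1$ large cells. Indeed, with zero, one or two large children, the count is at most
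$$1,\qquad 1+\frac{2(|C|-k/2)}k-1,\qquad 1+\frac{2|C|}k-2,$$
respectively. So there are at most $J=\lfloor4N/k\rfloor$ marked cells, and $2^{\mathcal O(J)}$ shapes.

The sizes are determined by the numbers of nodes that each marked cell has outside its children. These numbers sum to $N$, which leaves at most $\binom{N+J}J=k^{\mathcal O(N/k)}$ possibilities.

In the list of $C$, the root of $C^\circ$ is the first member of $C^\circ$ and the pivot is the second. So both positions are at most $k/2+2$. Altogether there are $k^{\mathcal O(N/k)}$ codes.

Now let $s$ and $t$ be $\theta$-stable with equal codes. It suffices to show that all splits agree at the two times. Then all heads agree by (C3), and Lemma 7 with $C=V$ gives $x^\theta_s=x^\theta_t$.

Suppose otherwise. Perform the splits in order of decreasing relevance of their pivots, and let $v$ be the first pivot whose split differs. The cell $C'$ with pivot $v$ is the same at both times, as are all cells containing it and their roots. We note two facts.

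- **(a)** $|C'|>k$, since otherwise Lemma 7 would show that the split agrees.
- **(b)** The first part of $C'$ has different sizes at the two times. Indeed, all $(\Omega(v)+1)$-heads agree, so $x_s^{\Omega(v)+1}=x_t^{\Omega(v)+1}$ by Lemma 7. By monotonicity of $x^{\Omega(v)}$, one of the two versions of the first part contains the other, and they are different.

Let $C$ be a smallest cell that contains $C'$ and is marked at both times, at the same place in the tree. It exists because $V$ qualifies, and it is large by (a). The codes agree, so its two cores have the same root. They also have the same pivot $v'$, or both have none. Put $\theta'=\Omega(v')+1$ in the first case and $\theta'=\theta$ in the second.

At each time, $C$ is a $\theta'$-cell, and the $\theta'$-head of every node in the core is the root of the core. At most $k$ nodes of $C$ lie outside one of the two cores. So Lemma 7 applies to $C$ with threshold $\theta'$. If $\Omega(v)\ge\theta'$, it shows that the split at $v$ agrees, a contradiction.

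Therefore $v'$ exists and $\Omega(v)\le\Omega(v')$. The cell with pivot $v'$ is created by splits that agree, so the core $C^\circ$ is the same at both times. By (a), $C'$ meets $C^\circ$. Cells that meet are nested, and (C3) gives $C'\subseteq C^\circ$.

If $C'=C^\circ$, the code records the sizes of its parts, which contradicts (b). Otherwise $v$ is less relevant than $v'$, so the split of $C^\circ$ agrees. Then $C'$ lies in a common child of $C$, which contradicts the choice of $C$. □
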